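\documentclass[amsmath,amssymb,aps,onecolumn]{revtex4}

\newcommand{\Tr}{\mathop{\mathrm{Tr}}\nolimits}
\newcommand{\tr}{\mathop{\mathrm{tr}}\nolimits}
\newcommand{\Var}{\mathop{\mathrm{Var}}\nolimits}
\newcommand{\Cov}{\mathop{\mathrm{Cov}}\nolimits}
\renewcommand{\Re}{\mathop{\mathrm{Re}}\nolimits}
\renewcommand{\Im}{\mathop{\mathrm{Im}}\nolimits}
\newcommand{\E}{\mathbb{E}}
\newcommand{\y}{\mathsf{y}}
\newcommand{\s}{\mathsf{s}}
\newcommand{\eps}{\varepsilon}
\newcommand{\stmt}[1]{\medskip\noindent{\bf #1}:}
\newcommand{\pf}{\smallskip\noindent{\em Proof:} }
\renewcommand{\section}[1]{\bigskip{\em #1}---}

\begin{document}

\title{Minimum Error, Minimum Effort: Asymptotically Optimal Mean Squared
Error from Pauli Observables, for Every Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Suppose that each Pauli observable on a system of qubits of total dimension
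$d$ is measured $n$ times, with outcomes $\pm1$. For large $d$ we find the
smallest mean squared Hilbert--Schmidt error with which any estimator can
reconstruct a state of known spectrum and Haar-random eigenbasis. We then give
an $O(d^3)$ algorithm that is not told the spectrum and attains this error on
every state. Both results are uniform in the spectrum and in $n\ge1$, up to a
relative error $O(d^{-1/400})$ and an additive error $O(d^{-1/400}/n)$. In the
same sense the algorithm is Bayes optimal for all unitarily invariant priors at
once. For $1\ll n\ll d^2$ the minimax error over all states is asymptotic to
$\sqrt{32/(27n)}$. The algorithm adds two steps to the maximum likelihood
method of Smolin, Gambetta and Smith, whose error can be larger by a factor of
about $d/2$.
\end{abstract}
\maketitle

{\em Time and chance happeneth to them all}---Ecclesiastes 9:11
\bigskip

An experimenter fitting noisy data usually asks which answer makes the data
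most probable. What she needs is the answer closest to the truth. With few
unknowns and plenty of data, the first is a good substitute for the second. A
state of many qubits has an enormous number of unknowns, and there the
substitution has to be examined.

Smolin, Gambetta and Smith \cite{SGS} showed that when the Pauli expectation
values of a state carry Gaussian noise of equal variance, the most likely state
costs just one diagonalization. Their estimator and its relatives achieve the
best worst-case rates for low-rank states, up to constants and logarithms, in
several measurement models \cite{XK,GKKT}, and their errors have been studied
with random matrices \cite{SBK,AKG,KGN}. Maximum likelihood is nevertheless
inadmissible \cite{FBK}. The principled alternative is the Bayesian mean
\cite{BK}, but it needs a prior and a high-dimensional integral, and Bayesian
tomography is NP-hard for worst-case measurement records \cite{Meiburg}. We ask
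how small the error can be made from the actual measurement outcomes, and how
much computation it takes to get there.

Let $d=2^q$ and let $\sigma_0=I,\sigma_1,\dots,\sigma_{d^2-1}$ be the Pauli
strings. Each $\sigma_j$ with $j\ge1$ is measured on $n$ fresh copies of
$\rho$. This gives independent outcomes $\pm1$ with mean
$r_j=\Tr(\sigma_j\rho)$. The risk of an estimator $\tilde\rho$ is
$R(\tilde\rho,\rho)=\E\|\tilde\rho-\rho\|_2^2$, where $\|\cdot\|_2$ is the
Hilbert--Schmidt norm. Our benchmark is
\begin{equation}
R_*(\rho)=\inf_{\tilde\rho}\int R(\tilde\rho,U\rho U^\dagger)\,dU ,
\end{equation}
with $dU$ the Haar measure. An estimator in this infimum may use the exact
spectrum of $\rho$, every individual outcome, and unlimited computing time.

The answer is expressed through one scalar equation. For a Hermitian matrix $X$
with eigenvalues $x_k$, put $\nu=d^{-1}\sum_k\delta_{x_k}$. For $\Im z>0$ let
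$g(z)$ be the solution with $\Im g<0$ of
\begin{equation}
g=\int\frac{d\nu(x)}{z-g-x}\ . \label{pastur}
\end{equation}
Then $p(u)=-\Im g(u+i0)/\pi$ is the density of the free convolution of $\nu$
with the standard semicircle law \cite{Biane}. Define
\begin{equation}
\Delta(X)=1-\frac{4\pi^2}{3}\int p(u)^3\,du ,\qquad
{\cal E}(\rho)=\frac dn\,\Delta(\sqrt n\,\rho)\ . \label{formula}
\end{equation}

\stmt{Theorem} There are an absolute constant $C$ and an estimator $\hat\rho$,
computed from $n$ and the sample means with one diagonalization and $O(d^3)$
further operations, with the following property. Put $\delta=Cd^{-1/400}$. For
every $d=2^q$, every $n\ge1$ and every state $\rho$,
\begin{eqnarray}
R(\hat\rho,\rho)&\le&(1+\delta)\,{\cal E}(\rho)+\delta/n ,\label{upper}\\
{\cal E}(\rho)&\le&(1+\delta)\,R_*(\rho)+\delta/n ,\label{lower}\\
{\cal E}(\rho)&\ge&C^{-1}\min\{1/n,\ \|\rho-I/d\|_2^2\}\ .\label{size}
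\end{eqnarray}

By (\ref{size}) the additive terms can be absorbed whenever
$\|\rho-I/d\|_2\ge n^{-1/2}$. Uniformly over all such states and all $n$,
$$R(\hat\rho,\rho)\le(1+o(1))\,R_*(\rho)\qquad\hbox{as }d\to\infty .$$
Some additive term is unavoidable, because $R_*(I/d)=0$.

The closest earlier work is on matrix denoising. The eigenvalue correction in
step 2 of our algorithm is that of Bun, Allez, Bouchaud and Potters
\cite{BABP}, who built on Ledoit and P\'ech\'e \cite{LP}. Lolas and Ying
\cite{LY} proved it optimal among continuous shrinkage functions, for Wigner
noise and a bounded, convergent spectrum. An extension to non-Gaussian noise is
studied in \cite{beyond}. The integral in (\ref{formula}) is Voiculescu's free
Fisher information \cite{Voi}, and $\Delta$ appears as the limiting error for
Gaussian noise and extensive rank in \cite{MKMZ,PBM}. Pourkamali, Barbier and
Macris \cite{PBM} derive it assuming that the rule of \cite{BABP} is optimal.
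They conjecture the optimality of a different rule at sublinear rank, where the
mutual information is known \cite{HK}.

A statement about a limiting spectrum fixes the risk only to within $o(d/n)$.
Unless $n$ is of order $d^2$ or more, the entire risk is $o(d/n)$. Our
contribution is an error that is small {\em relative} to the risk, uniformly
from pure to highly mixed states, together with a lower bound for every
estimator that sees the true binary data. Gaussian approximations of binary
data were known for low-rank estimation \cite{KXZ} and for tomography with many
shots \cite{Wang}. Ours holds at every rank and with a single shot per
observable.

We begin by showing that binary outcomes are worth no more than Gaussian ones.
We then evaluate the minimum error, which proves (\ref{lower}) and
(\ref{size}). Last, we give the algorithm, prove (\ref{upper}) and draw some
consequences.

\section{Reduction to Gaussian noise}
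Let $m_j$ be the sample mean for $\sigma_j$, with $m_0=r_0=1$, and let
$\mu=d^{-1}\sum_jm_j\sigma_j$. We measure everything in units of the noise:
\begin{equation}
X=\sqrt n\,\rho,\qquad Y=\sqrt n\,\mu=X+\frac1d\sum_jw_j\sigma_j,\qquad
w_j=\sqrt n\,(m_j-r_j)\ . \label{units}
\end{equation}
We write $\tr=\Tr/d$, and $\|\cdot\|$ is the operator norm. For any matrix $A$,
$$d^{-2}\sum_j\sigma_jA\sigma_j=(\tr A)I,\qquad
\sum_j|\tr\sigma_jA|^2=\tr A^\dagger A .$$
In particular $\sum_jr_j^2\le d$. A {\em GUE matrix} is
$V=d^{-1}\sum_{j\ge0}\xi_j\sigma_j$ with independent standard Gaussian $\xi_j$.

Throughout,
$$\eps=d^{-1/200},\qquad\eta=\eps^4=d^{-1/50},\qquad\theta=1-d^{-1/2}.$$
The notation $A\lesssim B$ means $A\le CB$, and $A\preceq B$ means
$A\le(1+C\sqrt\eps)B+C\sqrt\eps$, with absolute constants $C$. Both relations
are transitive. Our goal is
$nR(\hat\rho,\rho)\preceq d\Delta(X)\preceq nR_*(\rho)$. We assume that $d$
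exceeds an absolute constant. Smaller $d$ are covered by enlarging $C$, using
$\Delta\le1$ and the crude bound (\ref{crude}) below. The proof of
(\ref{size}) works for all $d$.

The first lemma is an instance of the comparison of ``less noisy'' channels
\cite{MP}. It exploits the fact that every function of a bit is affine.

\stmt{Lemma 1} Let $\rho$ be a random state with $r_j^2\le1-\theta$ for all
$j\ge1$. Replace each outcome of $\sigma_j$ by a conditionally independent
Gaussian of mean $r_j$ and variance $\theta$. Then the least mean squared error
in estimating $\rho$ does not increase.

\pf Replace the outcomes one at a time. Let $b$ be the current outcome, $r$ its
mean given $\rho$, and $b'$ its replacement. Condition on all the other
observations, and let $x$ be a real coordinate of $\rho$. Since $\E[x|b]$ is
affine in $b$, observing $b$ lowers the mean squared error of $x$ by exactly
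$$\frac{\Cov(x,b)^2}{\Var b}=\frac{\Cov(x,r)^2}{1-(\E r)^2}\ .$$
Observing $b'$ lowers it by at least the gain of the best affine predictor,
which is $\Cov(x,r)^2/(\theta+\Var r)$. This is no smaller, because
$\theta+\E r^2\le1$. $\Box$

\medskip
For Hermitian $X$ and $v>0$, let $B_v(X)$ be the least mean squared error in
estimating $UXU^\dagger$ from $UXU^\dagger+\sqrt v\,V$. Here $U$ is Haar
distributed and $V$ is an independent GUE matrix.

\stmt{Lemma 2} $B_\theta(\sqrt n\rho)\le nR_*(\rho)+O(1/d)$.

\pf For $j\ge1$, $\Tr(\sigma_jU\rho U^\dagger)$ is a convex combination of
variables $\langle\psi|\sigma_j|\psi\rangle$ with $\psi$ uniform on the sphere.
By L\'evy's lemma these are centered and sub-Gaussian with variance parameter
$O(1/d)$. By Jensen's inequality so is their convex combination. Hence the
event ${\cal A}$ that all these expectation values have modulus at most
$d^{-1/4}$ has probability $1-O(d^{-10})$.

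Apply Lemma 1 to the Haar prior conditioned on ${\cal A}$. The Gaussian sample
means are sufficient statistics. Adding noise along the identity changes
nothing, since the trace is known. So there is an estimator $D$, based on
$Z=UXU^\dagger+\sqrt\theta\,V$, with
$$\E\big[1_{\cal A}\|D-UXU^\dagger\|_2^2\big]\le nR_*(\rho).$$
Project $D$ onto the Hilbert--Schmidt ball of radius $d$ about $Z$. This does
not increase the error when $\|V\|_2\le d$, which has probability
$1-O(d^{-10})$. The squared error is now always at most $(d+\|V\|_2)^2$. By
Cauchy--Schwarz the two exceptional events contribute $O(d^{-3})$. $\Box$

\section{Closed form for the minimum error}
In this section $X$ is an arbitrary Hermitian matrix, and no constant depends
on it. We first solve the problem with the noise replaced by its free
probability limit.

Let $\s$ be a standard semicircular element, free from the $d\times d$
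matrices, in a von Neumann algebra with a trace $\tau$ extending $\tr$. Put
$\y=X+\s$ and $\|A\|_\tau^2=\tau(A^\dagger A)$. We use two standard facts
\cite{Biane,Voi}. The first is subordination. With $\omega(z)=z-g(z)$, every
function $k$ satisfies
\begin{equation}
\tau\big[k(X)(z-\y)^{-1}\big]=\int\frac{k(x)\,d\nu(x)}{\omega(z)-x}\ .
\label{subord}
\end{equation}
In particular $g$ is the Cauchy transform of the law of $\y$. The second fact
is integration by parts. For a word $Q$ in $\s$ and $X$, $\tau(\s Q)$ is the
sum of $\tau(Q_1)\tau(Q_2)$ over all factorizations $Q=Q_1\s Q_2$. It extends
to exponentials and resolvents of $\y$ by power series and analytic
continuation.

Define
$$f_\beta(u)=u-2\Re g(u+i\beta),\qquad c(u)=2\Re g(u+i0),\qquad
f(u)=u-c(u).$$
The regularity in the next lemma goes back to Biane \cite{Biane}. We include
the proof because we need constants that do not depend on $X$.

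\stmt{Lemma 3} We have $|g|\le1$ and $|g'(z)|\lesssim(\Im z)^{-2/3}$.
Consequently $|g(z)-g(z')|\lesssim|z-z'|^{1/3}$ on the closed upper half plane.
The functions $f_\beta$ and $f$ are nondecreasing. For $\Im z>0$, the only
solution of $z=\omega+\int d\nu(x)/(\omega-x)$ with $\Im\omega>0$ is
$\omega(z)$.

\pf Let $\omega$ be any such solution, and put $\beta=\Im z$, $b=\Im\omega$ and
$S=\int|\omega-x|^{-2}d\nu$. Taking imaginary parts gives $1-S=\beta/b>0$, so
$|g|^2\le S<1$. For two such pairs,
$$z-z'=(\omega-\omega')(1-J),\qquad
J=\int\frac{d\nu(x)}{(\omega-x)(\omega'-x)},\qquad|J|\le\sqrt{SS'}<1 .$$
This proves uniqueness. It also gives $\Re[(\omega-\omega')/(z-z')]>1/2$, so
$f_\beta(u)=2\Re\omega(u+i\beta)-u$ is increasing. Finally, by Jensen's
inequality,
$$\Re\frac{dz}{d\omega}=1-S+2b^2\int\frac{d\nu(x)}{|\omega-x|^4}
\ge1-S+2b^2S^2 .$$
If $S\le1/2$ this is at least $1/2$. Otherwise it is at least
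$\beta/b+b^2/2\gtrsim\beta^{2/3}$. This bounds $g'=1-d\omega/dz$ for
$\beta\le1$, and for larger $\beta$ we have $|g'|\le\beta^{-2}$. To get the
H\"older bound, integrate $g'$ along a path that rises by $|z-z'|$, crosses
over, and descends. $\Box$

\medskip
Thus $p\le1/\pi$, $|c|\le2$, both are H\"older continuous, and
$c(u)=2\,{\rm P.V.}\!\int p(v)\,dv/(u-v)$. Write $dp(u)=p(u)\,du$ and
$$K(u,v)=\frac{f(u)-f(v)}{u-v}\ge0 .$$

\stmt{Lemma 4} We have $\Delta=1-\int c^2dp=\iint K\,dp\,dp$. For continuous
functions $h,k$,
\begin{eqnarray}
\tau[\s\,h(\y)]&=&\int c\,h\,dp ,\label{one}\\
\tau[\s\,h(\y)\,\s\,k(\y)]&=&\int c^2hk\,dp+
\iint K(u,v)h(u)k(v)\,dp(u)\,dp(v)\ .\label{two}
\end{eqnarray}

\pf By contour integration $\int g(u+i0)^3du=0$. The imaginary part of this
identity is $\int c^2dp=\frac{4\pi^2}3\int p^3$. For H\"older $h$,
symmetrization gives
$$\iint\frac{h(u)-h(v)}{u-v}\,dp\,dp=\int c\,h\,dp .$$
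Taking $h=c$ completes the first claim.

By density it suffices to check (\ref{one}) and (\ref{two}) for $h(u)=1/(z-u)$
and $k(u)=1/(z'-u)$. Put $g_1=g(z)$ and $g_2=g(z')$. Both sides of (\ref{one})
equal $g_1^2$, by integration by parts and by the last display respectively.
Integration by parts and (\ref{one}) turn the left side of (\ref{two}) into
$g_1g_2+(g_1+g_2)\int chk\,dp$. For the right side, partial fractions give
${\rm P.V.}\!\int k(v)\,dp(v)/(u-v)=k(u)\,(c(u)/2-g_2)$, and likewise for $h$.
Hence
$$\iint\frac{c(u)-c(v)}{u-v}h(u)k(v)\,dp\,dp
=\int c^2hk\,dp-(g_1+g_2)\int chk\,dp ,$$
and the two sides agree. $\Box$

\medskip
For real $h$, (\ref{one}) gives
\begin{equation}
\|X-(\y-h(\y))\|_\tau^2=\|\s-h(\y)\|_\tau^2=\Delta+\int(h-c)^2dp\ .
\label{pythagoras}
\end{equation}
So $f(\y)$ is the best estimate in the free problem, and its error is $\Delta$.
For a pure state $\Delta$ is only of order $1/d$, so we cannot afford
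approximations that are merely small. The next lemma bounds them by multiples
of $\Delta$. Let $u_0$ be a median of $p$, and put $\bar f=f(u_0)$.

\stmt{Lemma 5} For $0<\lambda\le1$,
\begin{eqnarray}
\int\min\{1,|f-\bar f|\}\,dp&\le&10\,\Delta ,\label{sparse}\\
\iint_{|u-v|\le\lambda}K\,dp\,dp&\lesssim&\lambda^{1/4}\Delta\ .\label{band}
\end{eqnarray}

\pf Let $u$ and $v$ lie on opposite sides of $u_0$, and put $L=|f(u)-f(v)|$.
Then $L\ge|f(u)-\bar f|$ and $|u-v|\le L+4$, so
$$K(u,v)\ge\frac L{L+4}\ge\frac15\min\{1,|f(u)-\bar f|\}.$$
Each side of $u_0$ has mass $1/2$, and (\ref{sparse}) follows.

The left side of (\ref{band}) equals $2\int H(t)\,df(t)$, where
$$H(t)=\iint_{v<t<u\le v+\lambda}\frac{dp(u)\,dp(v)}{u-v}\ .$$
Take $t\ge u_0$ and put $M(t)=\int_t^{t+1}dp$. By H\"older continuity
$p\ge p(t)/2$ on an interval of length $\gtrsim p(t)^3$ to the right of $t$, so
$p(t)\lesssim M(t)^{1/4}$. Also $p(v)\le p(t)+C(u-v)^{1/3}$ in the integral.
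Integrating over $v$ gives
$$H(t)\le p(t)\int_t^{t+\lambda}\log\frac\lambda{u-t}\,dp(u)
+C\lambda^{1/3}M(t).$$
By H\"older's inequality with exponents $4/3$ and $4$, and $p\le1$, the
remaining integral is $\lesssim M(t)^{3/4}\lambda^{1/4}$. Therefore
$H(t)\lesssim\lambda^{1/4}M(t)$. Since $f(u)-f(u-1)\le5$,
$$\int_{u_0}^\infty M\,df
=\int_{u_0}^\infty\big[f(u)-f(\max\{u_0,u-1\})\big]dp(u)\le50\,\Delta .$$
The range $t<u_0$ is the mirror image. $\Box$

\medskip
This already proves (\ref{size}). The function $k(x)=\min\{1,|x-\bar f|\}$ is
1-Lipschitz, and hence is 1-Lipschitz on self-adjoint operators in the norm
$\|\cdot\|_\tau$. By (\ref{pythagoras}) and (\ref{sparse}),
$$\|k(X)\|_\tau\le\|k(f(\y))\|_\tau+\|X-f(\y)\|_\tau\lesssim\sqrt\Delta .$$
On the other hand
$d\|k(X)\|_\tau^2\ge\min\{1,\|X-\bar fI\|_2^2\}\ge\min\{1,\|X-(\tr X)I\|_2^2\}$.

Next we return to matrices. We need {\em unnormalized} traces to match the free
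problem to within $o(1)$. The proof combines Lindeberg's replacement method
\cite{Chatterjee} with the master equation of \cite{HT}.

\stmt{Lemma 6} Let $V=d^{-1}\sum_{j\ge0}\xi_j\sigma_j$, where the $\xi_j$ are
real and independent, with mean 0, variance 1, $\E\xi_j^6\lesssim1$ and
$\sum_j|\E\xi_j^3|\lesssim d^{3/2}$. Let $Z=X+V$, and let $Q$ be one of
$$e^{itZ},\qquad Ve^{itZ},\qquad Ve^{itZ}Ve^{-itZ}.$$
Let $Q_{\rm free}$ be the same expression in $\s$ and $\y$. Then
$|\E\Tr Q-d\,\tau(Q_{\rm free})|\lesssim(1+|t|)^8d^{-1/2}$.

\pf Put $T=1+|t|$. By Duhamel's formula and $\|\sigma_j\|=1$,
$$\big|\partial_{\xi_j}^{\,l}\Tr Q\big|\lesssim(T/d)^l\,(d+\|V\|_2^2)\quad
(l\le4),\qquad\|V\|_2^2=d^{-1}\sum_j\xi_j^2 .$$
Replace the $\xi_j$ by standard Gaussians one at a time, expanding about
$\xi_j=0$ to third order. The terms of order at most two cancel in expectation.
The third-order terms total $\lesssim d^{3/2}\cdot T^3d^{-2}$, and the
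remainders total $\lesssim d^2\cdot T^4d^{-3}$. So we may assume that $V$ is
GUE.

Let $\Im z=\beta\le1$, $G=(z-Z)^{-1}$ and $\gamma=\E\tr G$. Gaussian
integration by parts gives $\E[VG]=\E[(\tr G)G]$. With $A=(z-\gamma-X)^{-1}$ it
follows that
$$\gamma=\tr A+e,\qquad e=\E\big[(\tr G-\gamma)\tr(AG)\big].$$
Since $\|A\|,\|G\|\le1/\beta$, the Gaussian Poincar\'e inequality gives
$$\Var\tr G\le d^{-2}\beta^{-2}\,\E\tr G^\dagger G,\qquad
\Var\tr(AG)\le d^{-2}\beta^{-4}\,\E\tr G^\dagger G .$$
The integral of $\tr G^\dagger G$ over $\Re z$ is $\pi/\beta$. So the integral
of $|e|$ is at most $\pi d^{-2}\beta^{-4}$.

If $|e|\le\beta/2$, the uniqueness in Lemma 3 gives $z-\gamma=\omega(z-e)$,
that is, $\gamma=e+g(z-e)$. Then $|\gamma-g(z)|\le5|e|/\beta^2$. The same bound
holds if $|e|>\beta/2$, because $|\gamma-g|\le2/\beta$. Hence $\gamma-g$ has
$L^1$ norm $\lesssim d^{-2}\beta^{-6}$ on the line $\Im z=\beta$.

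Put $\phi(t)=\tr e^{itZ}$ and $\psi(t)=\tr(Ve^{itZ})$. The Fourier transform of
$-\Im(\gamma-g)/\pi$ along that line is
$e^{-\beta|t|}(\E\phi(t)-\tau e^{it\y})$. Choosing $\beta=1/T$ gives
$$|\E\phi(t)-\tau e^{it\y}|\lesssim T^6d^{-2}.$$
Gaussian integration by parts also gives
\begin{eqnarray*}
\E\psi(t)&=&i\int_0^t\E[\phi(u)\phi(t-u)]\,du ,\\
\E\tr(Ve^{itZ}Ve^{-itZ})&=&\E|\phi(t)|^2+
i\int_0^t\E[\phi(u)\psi(-u)-\phi(-u)\psi(u)]\,du .
\end{eqnarray*}
The free quantities obey the same identities without expectations. By the
Poincar\'e inequality, $\phi(u)$ and $\psi(u)$ have variance $\lesssim T^2/d^2$
for $|u|\le|t|$. So each expectation of a product factorizes up to that error,
and the factors have modulus at most 1. The errors in the two lines are
therefore $\lesssim T^7d^{-2}$ and $\lesssim T^8d^{-2}$. Multiplying by $d$
completes the proof. $\Box$

\stmt{Lemma 7} Let $V$ be GUE, and let $D$ be any random Hermitian matrix that
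commutes with $Z=X+V$. Then $d\Delta(X)\preceq\E\|X-D\|_2^2$. In particular,
$d\Delta(X)\preceq B_1(X)$.

\pf Let $\langle\cdot\rangle$ denote the average over $t$ with the triangular
density on $[-\eps^{-3},\eps^{-3}]$. Then
$0\le\langle\cos tx\rangle\le4\eps^6/x^2$. We have
$[X-D,e^{itZ}]=-[V,e^{itZ}]$. In an eigenbasis of $Z$, with eigenvalues $z_k$,
$$\|X-D\|_2^2\ge\sum_{kl}|(X-D)_{kl}|^2\,\langle1-\cos t(z_k-z_l)\rangle
=\big\langle\Tr V^2-\Tr(Ve^{itZ}Ve^{-itZ})\big\rangle .$$
By Lemmas 4 and 6, and $\E\Tr V^2=d$, the expectation of the right side is
$$d\iint\langle1-\cos t(u-v)\rangle K\,dp\,dp+O(\eps^{-24}d^{-1/2}).$$
The bracket is nonnegative, and it is at least $1-4\eps^2$ when $|u-v|>\eps^2$.
By (\ref{band}) with $\lambda=\eps^2$, the double integral is at least
$(1-C\sqrt\eps)\Delta$. This proves the first claim.

For the Haar prior, the posterior mean $D$ satisfies
$D(UZU^\dagger)=UD(Z)U^\dagger$ for all unitaries $U$. Taking $U=e^{itZ}$ shows
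that it commutes with $Z$. Now apply the first claim at each point of the orbit
of $X$. $\Box$

\medskip
To match this bound we use a smoothed version of $f$ that is exactly constant
wherever $f$ is nearly constant. Fix a smooth $\chi$ with values in $[0,1]$,
equal to 0 on $[-1,1]$ and to 1 outside $(-2,2)$. Put
\begin{equation}
a(u)=f_\eta(u)-\bar f,\qquad F(u)=a(u)\,\chi(a(u)/\eps)\ .
\end{equation}
By Lemma 3, $a$ is nondecreasing and $|a-(f-\bar f)|\lesssim\eps^{4/3}$. We may
assume that this last difference is at most $\eps/100$. Also $|F-a|\le2\eps$.

\stmt{Lemma 8} Let $Z=X+V$ be as in Lemma 6. Let $Y$ be any random Hermitian
matrix with $\Pr(\|Y-Z\|>d^{-1/4})\lesssim d^{-10}$ and
$\E\|Y-X\|_2^4\lesssim d^2$. Let $N$ be the number of eigenvalues of $Y$ at
which $|a|>\eps/10$. Then
$$\E\|X-\bar fI-F(Y)\|_2^2\preceq d\Delta ,\qquad
\E N\lesssim d\Delta/\eps+1 .$$

\pf For a function $k(u)=\int e^{itu}d\kappa(t)$, put
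$\|k\|_*=\int(1+|t|)^8d|\kappa|(t)$. This norm is submultiplicative. Since
\begin{equation}
g(u+i\eta)=-i\int_0^\infty e^{itu-\eta t}\,\tau(e^{-it\y})\,dt ,
\label{laplace}
\end{equation}
we have $\|\Re g(\cdot+i\eta)\|_*\lesssim\eta^{-9}$.

By Lemma 3 and Cauchy's estimates,
$|a^{(l)}|\lesssim\eta^{1/3-l}\le\eps\eta^{-l}$ for $1\le l\le10$. Let $k$ be a
fixed smooth function supported in $[-2,2]$. Then $k(a/\eps)$ is supported in
$|u-\bar f|\le4$, and its $l$th derivative is $O(\eta^{-l})$. Its Fourier
transform is $O((1+\eta|t|)^{-10})$, so $\|k(a/\eps)\|_*\lesssim\eta^{-9}$. The
same bound on $\|\cdot\|_*$ follows for $\chi(40a/\eps)$ and for
$$h(u):=u-\bar f-F(u)=2\Re g(u+i\eta)+a(u)\,[1-\chi(a(u)/\eps)].$$

We treat $Z$ first. Since $X-\bar fI-F(Z)=h(Z)-V$, Lemma 6 and
(\ref{pythagoras}) give
$$\E\|X-\bar fI-F(Z)\|_2^2=d\Delta+d\int(f-\bar f-F)^2dp
+O(\eta^{-18}d^{-1/2}).$$
The last term is $O(d^{-0.14})$. Everywhere $|f-\bar f-F|\le3\eps$, and $F=0$
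unless $|f-\bar f|\ge\eps/2$. Hence
$(f-\bar f-F)^2\lesssim\eps\min\{1,|f-\bar f|\}$, and by (\ref{sparse}) the
middle term is $O(\eps d\Delta)$.

Let $N'$ count the eigenvalues of $Z$ at which $|a|>\eps/20$. By Lemma 6 and
(\ref{sparse}),
$$\E N'\le\E\Tr\chi(40a(Z)/\eps)\le d\int_{|f-\bar f|>\eps/100}dp+O(1)
\lesssim d\Delta/\eps+1 .$$

Now suppose $\|Y-Z\|\le d^{-1/4}$. Weyl's inequality and
$|a'|\lesssim\eps/\eta$ give $N\le N'$. So $F(Y)-F(Z)$ has rank at most $2N'$.
Its operator norm is at most $(1+\|h\|_*)d^{-1/4}\lesssim\eps$. Therefore
$$\|F(Y)-F(Z)\|_2^2\lesssim\eps^2N'.$$
We combine the estimates using
\begin{equation}
(A+B)^2\le(1+\sqrt\eps)A^2+2B^2/\sqrt\eps\ .\label{young}
\end{equation}
On the exceptional event we use $N\le d$ and
$\|X-\bar fI-F(Y)\|_2\le\|Y-X\|_2+4\sqrt d$. By Cauchy--Schwarz that event
contributes $O(d^{-4})$. $\Box$

\medskip
We can now prove (\ref{lower}). It remains only to remove the factor $\theta$
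from Lemma 2. Let $X=\sqrt n\rho$ and $\tilde X=X/\sqrt\theta$, and let $V$ be
GUE. Apply Lemma 8 to $\tilde X$, with $Z=\tilde X+V$ and with
$(X+V)/\sqrt\theta$ in the role of $Y$. These two matrices differ by at most
$d^{-1/2}\|V\|$ in norm. The required tail bound follows from the inequality
for Gaussian series \cite{Tropp},
\begin{equation}
\Pr\Big(\Big\|\sum_jb_j\xi_j\sigma_j\Big\|>t\Big)
\le2d\,\exp\Big(-\frac{t^2}{2\sum_jb_j^2}\Big),\label{tropp}
\end{equation}
valid for real $b_j$ and independent standard Gaussian $\xi_j$. Multiplying the
estimate of Lemma 8 by $\sqrt\theta$ gives a function $D$ of $X+V$ with
$\E\|X-D\|_2^2\preceq d\Delta(\tilde X)$. Using Lemma 7 twice and then Lemma 2,
$$d\Delta(X)\preceq d\Delta(\tilde X)\preceq B_1(\tilde X)
=B_\theta(X)/\theta\preceq nR_*(\rho).$$
This is (\ref{lower}).

\section{Fast algorithm for an unknown spectrum}
The function $F$ depends on the spectrum of $\rho$. The following procedure
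imitates it using only the data.

\begin{enumerate}
\item Form $Y=\sqrt n\,\mu$. Find its eigenvalues $y_1\ge\dots\ge y_d$ and
eigenvectors $|k\rangle$.
\item Undo the level repulsion caused by the noise, by setting
$$\zeta_k=y_k-\frac2d\sum_l\frac{y_k-y_l}{(y_k-y_l)^2+\eta^2}\ .$$
\item If $|\zeta_k-\zeta_{d/2}|\le\eps$, put $\zeta_k'=\zeta_{d/2}$. Otherwise
put $\zeta'_k=\zeta_k$.
\item Shift the numbers $\zeta'_k/\sqrt n$ by a common constant so that they
sum to one. Find the nearest probability vector $(\hat\lambda_k)$ by sorting
them and running the routine of \cite{SGS}.
\item Output $\hat\rho=\sum_k\hat\lambda_k|k\rangle\langle k|$.
\end{enumerate}

Without steps 2 and 3 this is the maximum likelihood algorithm of \cite{SGS}.
Step 2 leaves a small error in each of $d$ eigenvalues, and for a nearly pure
state these errors could add up to more than the optimal risk. Step 3 removes
them. By (\ref{sparse}), it discards only an $O(\eps)$ fraction of $\Delta$ in
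doing so.

\section{Efficiency of the algorithm}
Forming $\mu$ takes $O(d^3)$ operations \cite{SGS}, as do the diagonalization
and step 5. Steps 2 to 4 take $O(d^2)$. So the cost agrees with that of maximum
likelihood to leading order.

We turn to statistical efficiency and prove (\ref{upper}), with $X$ and $Y$ as
in (\ref{units}). The $w_j$ are independent and uniformly sub-Gaussian, with
mean 0, variance $1-r_j^2$ and $|\E w_j^3|\le2|r_j|$. For the analysis only, we
equalize their variances. Take independent standard Gaussians $\xi'_j$ and put
$$\xi_j=w_j+r_j\xi_j',\qquad Z=Y+d^{-1}\sum_{j\ge0}r_j\xi'_j\sigma_j .$$
Since $\sum_j|r_j|\le d^{3/2}$, these $\xi_j$ satisfy the hypotheses of
Lemma 6. By (\ref{tropp}), $\Pr(\|Y-Z\|>d^{-1/4})\le2de^{-\sqrt d/2}$. So
Lemma 8 applies to the data matrix $Y$.

\stmt{Lemma 9} With probability $1-O(d^{-10})$,
$$\sup_{u\in\mathbb R}\big|\tr(u+i\eta-Y)^{-1}-g(u+i\eta)\big|\le\eps^2 .$$

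\pf Put $\phi_Y(t)=\tr e^{itY}$. By (\ref{laplace}) and its analogue for $Y$,
the supremum is at most
$$\Gamma=\int_0^\infty e^{-\eta t}\,|\phi_Y(t)-\tau e^{it\y}|\,dt .$$
Flipping one outcome of $\sigma_j$ changes $w_j$ by $2/\sqrt n$. By Taylor's
theorem it changes $\phi_Y(t)$ by at most
$$\frac{2t}{d\sqrt n}\,|\tr(\sigma_je^{itY})|+\frac{2t^2}{nd^2}\ .$$
Since $\sum_j|\tr(\sigma_je^{itY})|^2=1$, the squares of these changes, summed
over all outcomes, are always $\lesssim(1+t)^4/d^2$. A function of independent
bits whose squared changes always sum to at most $v$ is sub-Gaussian about its
mean with variance parameter $O(v)$ \cite{BLM}. We apply this to the real and
imaginary parts of $\phi_Y(t)$.

For the mean, $\E\tr(Y-Z)^2\le1/d$ gives
$|\E\phi_Y(t)-\E\tr e^{itZ}|\le t\,d^{-1/2}$, and Lemma 6 compares
$\E\tr e^{itZ}$ with $\tau e^{it\y}$. Altogether $\phi_Y(t)-\tau e^{it\y}$ has
$L^{40}$ norm $\lesssim(1+t)^8d^{-1/2}$. So $\Gamma$ has $L^{40}$ norm
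$\lesssim\eta^{-9}d^{-1/2}=d^{-0.32}$. Since $\eps^2=d^{-0.01}$, Markov's
inequality completes the proof. $\Box$

\medskip
On the event of Lemma 9, for every $k$,
$$|\zeta_k-\bar f-a(y_k)|\le2\eps^2,\qquad
|\zeta_k'-\bar f-F(y_k)|\le4\eps .$$
We claim that on this event there is a number $\alpha$ with
\begin{equation}
\sum_k\big(\zeta'_k-\alpha-F(y_k)\big)^2\lesssim\eps^2N ,\label{snap}
\end{equation}
where $N$ is the count in Lemma 8. If $N\ge d/2$, take $\alpha=\bar f$.
Otherwise the monotonicity of $a$ forces $|a(y_{d/2})|\le\eps/10$, and we take
$\alpha=\zeta_{d/2}=\bar f+O(\eps)$. Every $k$ with $|a(y_k)|\le\eps/10$ then
has $F(y_k)=0$ and $|\zeta_k-\zeta_{d/2}|\le\eps/5+4\eps^2\le\eps$, so its term
vanishes. Each of the other $N$ terms is $O(\eps^2)$. This proves (\ref{snap}).

Steps 4 and 5 compute the Hilbert--Schmidt projection of
$n^{-1/2}\sum_k\zeta_k'|k\rangle\langle k|$ onto the set of states \cite{SGS}.
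This projection is nonexpansive, fixes $\rho$, and is unaffected by adding a
multiple of the identity. Hence (\ref{snap}) gives
$$\sqrt n\,\|\hat\rho-\rho\|_2\le\|X-\bar fI-F(Y)\|_2+C\eps\sqrt N .$$
For all data $|\zeta'_k-y_k|\le1/\eta+\eps$, and so
\begin{equation}
\sqrt n\,\|\hat\rho-\rho\|_2\le\|Y-X\|_2+2\sqrt d/\eta\ .\label{crude}
\end{equation}
By Cauchy--Schwarz, the failure event of Lemma 9 contributes $O(d^{-3})$ to
$nR(\hat\rho,\rho)$. Lemma 8 and (\ref{young}) now give
$nR(\hat\rho,\rho)\preceq d\Delta$. This is (\ref{upper}), and the Theorem is
proved. $\Box$

\section{Discussion}
The algorithm uses no prior, yet it approximates the Bayesian mean for the
Hilbert--Schmidt prior, the Bures prior, the induced priors of every rank, and
every other prior that favors no basis.

\stmt{Corollary 1} Draw $\rho$ from any unitarily invariant prior. Let $\rho_B$
be the posterior mean given all the outcomes, and let $R_B$ be its average
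risk. Then
$$\E\|\hat\rho-\rho_B\|_2^2\lesssim d^{-1/400}\,(R_B+1/n).$$

\pf The left side equals $\E R(\hat\rho,\rho)-R_B$. Revealing the spectrum can
only help, so $R_B\ge\E R_*(\rho)$. Now average (\ref{upper}) and
(\ref{lower}). $\Box$

\medskip
Similarly, on any unitarily invariant class of states the minimax risk is
$\sup{\cal E}(\rho)$, up to the errors in the Theorem, and $\hat\rho$ attains
it. When $n\ll d^2$ the supremum over all states can be evaluated. Let
$\ell(x)=x^2$ for $0\le x\le1$ and $\ell(x)=2-x^{-2}$ for $x\ge1$. This is the
familiar error for a single spike in Gaussian noise (see \cite{PBM}).

\stmt{Corollary 2} If $n/d^2\to0$, then uniformly over states with eigenvalues
$\lambda_k$,
$${\cal E}(\rho)=\frac1n\sum_k\ell(\sqrt n\,\lambda_k)+o(n^{-1/2}).$$
If also $n\to\infty$, then
$$\inf_{\tilde\rho}\,\sup_\rho R(\tilde\rho,\rho)
=(1+o(1))\sqrt{\frac{32}{27\,n}}\ ,$$
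and $\hat\rho$ attains this value.

\pf By Lemma 4 and $\int u\,c(u)\,dp=1$, we have $\Delta=\tau[X\,c(\y)]$. Let
$p_x$ be the probability measure with Cauchy transform $1/(\omega(z)-x)$. It
has mean $x$ and variance 1. By (\ref{subord}),
$$d\Delta=\sum_kx_k\int c\,dp_{x_k},\qquad x_k=\sqrt n\,\lambda_k .$$
Let $g_0$ and $c_0$ be the functions for $X=0$. The resolvent identity gives
$|g-g_0|\le(\sqrt n/d)(\Im z)^{-2}$. By Lemma 3, $c\to c_0$ uniformly.

If $x$ converges, $p_x$ converges weakly to the measure with Cauchy transform
$1/(z-g_0(z)-x)$. This measure has mean $x$. It lives on $[-2,2]$, where
$c_0(u)=u$, except that for $x>1$ it has an atom of mass $1-x^{-2}$ at $x+1/x$,
where $c_0=2/x$. The integral of $c_0$ against it is therefore $\ell(x)/x$,
read as 0 at $x=0$. If instead $x\to\infty$, both $\int c_0\,dp_x$ and
$\ell(x)/x$ tend to zero. Hence $\int c\,dp_x\to\ell(x)/x$ uniformly in
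$x\ge0$. Since $\sum_kx_k=\sqrt n$, the first claim follows.

The maximum of $\ell(x)/x$ is $\sqrt{32/27}$, at $x=\sqrt{3/2}$. It is
approached by states with about $\sqrt{2n/3}$ equal nonzero eigenvalues. The
Theorem now gives the second claim. $\Box$

\medskip
To see how much maximum likelihood can lose, take the depolarized pure state
$\rho=\frac12|\psi\rangle\langle\psi|+I/(2d)$ and let $n\to\infty$ at fixed
$d$. Except with exponentially small probability, $\mu$ is already a state. It
then maximizes both the Gaussian likelihood of \cite{SGS} and the exact
binomial likelihood. So for either method $nR\to d-\Tr\rho^2$. Meanwhile
(\ref{pastur}) decouples near the two distinct eigenvalues. An eigenvalue of
multiplicity $\kappa d$ produces a semicircle of mass $\kappa$ and variance
$\kappa$, which contributes $\kappa^2$ to $1-\Delta$. Thus
$n{\cal E}\to2-2/d$. For large $d$, maximum likelihood needs about $d/2$ times
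as many shots as $\hat\rho$ to reach the same high accuracy on this state.

Our results have limits. The exponent $1/400$ and the values of $\eps$ and
$\eta$ were chosen to keep the proof short. The Theorem is therefore an
asymptotic statement, and it gives no useful numerical guarantee for a few
qubits. The lower bound is an average over eigenbases, as some averaging or
maximizing is needed to exclude an estimator that simply guesses $\rho$. It
concerns separate measurements of Pauli observables with equal numbers of
shots, so it does not apply to adaptive schemes or to schemes that record every
qubit of a product basis. Finally, we have treated only the Hilbert--Schmidt
error. Trace distance and infidelity have different Bayes estimators, and we do
not know how closely one diagonalization can approach them for every spectrum.

\end{document}
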